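# A-DoG Is Not Accelerated: Tight Rates for Momentum with AdaGrad Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that A-DoG, the parameter-free method that performs best in the convex experiments of Kreisler et al. [11], is not accelerated. Even with exact gradients and the exact distance to the optimum, its error on a smooth convex function can be $\Omega(1/(T\log^2 T))$. For its projected version, this is tight up to logarithmic factors. The cause is that A-DoG uses the momentum of the optimized gradient method, which can change direction without losing speed. The same construction shows that Nesterov momentum with AdaGrad step sizes slows down by a factor $e^{\Theta(c^2)}$ when the step size is divided by $c$. Finally, we modify A-DoG to obtain near-optimal, high-probability stochastic rates with one gradient per iteration.

## 1 Introduction

We study the minimization of a $\beta$-smooth convex function by methods that know neither $\beta$ nor the initial distance to optimality $d_0$. Kreisler et al. [11] propose two such methods. The first, U-DoG, provably attains near-optimal accelerated rates. The second, A-DoG, combines AcceleGrad [12] with the distance estimate of DoG [5]. It is simpler and uses one gradient per iteration, and it outperforms U-DoG in most of their convex experiments. It comes with no guarantee, and its authors identify a missing suboptimality bound as the main obstacle.

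The two methods normalize their steps differently. U-DoG accumulates *differences* of gradients, while A-DoG accumulates gradient *norms*, as AdaGrad does. This raises a question: for which momenta and step size constants do accumulated gradient norms permit acceleration?

**Our contribution.** We answer this question for a family of methods that contains A-DoG. A parameter $\vartheta\in[0,1]$ interpolates between the momentum of A-DoG ($\vartheta=0$) and Nesterov's ($\vartheta=1$), and a parameter $c\ge1$ divides the step size. When the method is given $d_0$ and projects onto the ball of that radius, its worst-case error is

$$
\beta d_0^2\cdot\min\left\{\frac1T,\ \frac{e^{\Theta(c^2/\vartheta)}}{T^2}\right\},
$$

up to factors polynomial in $c$ and $\log T$ in the first term. The lower bound also holds without projection.

Thus every fixed $\vartheta>0$ accelerates, and A-DoG sits exactly where acceleration fails. Moreover, an attenuation $c$ of order $\sqrt{\log T}$ destroys acceleration for every $\vartheta$.

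We also show that acceleration can be restored without changing this momentum. Our method O-DoG puts differences of consecutive gradients in the denominator. It matches the stochastic rate of U-DoG up to logarithmic factors, with no extragradient step and no iteration budget as input.

| Method | Denominator accumulates | Gradients per iteration | Noiseless error, in units of $\beta d_0^2$ |
|---|---|---|---|
| A-DoG, projected (our analysis) | norms | 1 | $\widetilde\Theta(1/T)$ |
| Same with $\vartheta>0$ and large $T$ (our analysis) | norms | 1 | $e^{\Theta(c^2/\vartheta)}/T^2$ |
| O-DoG (this work) | differences | 1 | $\widetilde O(1/T^2)$ |
| U-DoG [11] | differences | 2, or 3 with noise | $\widetilde O(1/T^2)$ |

*Table 1: Worst-case rates on smooth convex functions. Tildes hide polylogarithmic factors.*

### 1.1 Related work

**Acceleration with AdaGrad step sizes.** AcceleGrad [12] attains a near-optimal rate when its step size numerator is a suitable multiple of a known diameter. The recent method of Wang and Yurtsever [16] has a similar requirement. Liu et al. [13] analyze variants with arbitrary numerators on unbounded domains, and one of their bounds is exponential in the problem parameters. Our results show that such exponential dependence can be real. We know of no earlier convergence analysis of A-DoG.

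**The optimized gradient method.** Kim and Fessler [9] introduced the optimized gradient method (OGM), which improves Nesterov's bound by a factor of two. Nesterov's method with a small step size keeps $\sum_t t^2\|\nabla f(x_t)\|^2$ bounded [15]. Kim and Fessler [10] prove gradient bounds of this kind for a family of momenta, and these bounds degenerate at OGM. Our lower bound needs the sum to grow even when the step size is far below $1/\beta$.

**Counterexamples for momentum methods.** Goujaud et al. [3] rule out acceleration of the heavy-ball method using cycles and the squared distance to a polygon. We borrow their device of realizing a designed trajectory by a squared distance. Our trajectories do not cycle, and their purpose is to shrink an adaptive step size. The link between gradient damping and inelastic collisions appears in [1].

**Acceleration with gradient differences.** Combining anytime online-to-batch conversion with optimism yields adaptive accelerated methods [2, 7, 8]. O-DoG belongs to this line, and it takes its weights and stabilization strategy from [5, 11]. Other recent approaches to parameter-free stochastic acceleration use adaptive batch sizes [6] or grid search with function values [17].

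## 2 Preliminaries and algorithmic framework

**Basic notation and conventions.** Norms are Euclidean and all methods start at the origin. We let $x_\star$ be the minimizer nearest the origin and assume $d_0=\|x_\star\|>0$. We write $\mathbb B=\{x:\|x\|\le d_0\}$, $d_t=\|z_t-x_\star\|$, $F_t=f(x_t)-f(x_\star)$ and $[a]_+=\max\{a,0\}$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants, and $e^{a/0}=\infty$ for $a>0$.

**Assumption 1 (Made throughout).** The function $f:\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth, and it attains its minimum.

We use the standard inequality [14, Theorem 2.1.5]

$$
f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2. \tag{1}
$$

In particular, $\|\nabla f(x_t)\|^2\le2\beta F_t$.

> **Algorithm 1: A-DoG$(\vartheta,c)$**
>
> **Input:** $r_\epsilon>0$ and a closed convex set $\mathcal K$. Set $y_0=z_0=0$.
>
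> For $t=0,1,2,\ldots$:
>
> 1. Set $\bar r_t=\max\{r_\epsilon,\max_{k\le t}\|z_k\|\}$, $\ \alpha_t=\sum_{k\le t}\bar r_k/\bar r_t$, $\ A_t=\sum_{k\le t}\alpha_k$ and $\tau_t=\alpha_t/A_t$.
> 2. Set $x_t=(1-\tau_t)y_t+\tau_tz_t$ and $g_t=\nabla f(x_t)$.
> 3. Set $G_t=\sum_{k\le t}\alpha_k^2\|g_k\|^2$, $\ \eta_t=\bar r_t/(c\sqrt{G_t})$ and $u_t=\eta_tg_t$.
> 4. Set $y_{t+1}=x_t-\nu_tu_t$, where $\nu_t=1+\frac{\vartheta t}{t+2}$.
> 5. Set $z_{t+1}=\mathrm{Proj}_{\mathcal K}(z_t-\alpha_tu_t)$.

**A-DoG as a special case.** The choice $(\vartheta,c)=(0,1)$ gives Algorithm 2 of [11], whose $x_{t+1}$ is our $x_t$.

**Velocity form.** Suppose $\bar r_t$ remains equal to $r_\epsilon$, so that $\alpha_t=t+1$ and $\tau_t=2/(t+2)$. If the projection is inactive, the velocity $v_t=x_t-y_t$ satisfies

$$
v_{t+1}=\frac t{t+3}(v_t-b_tu_t),\qquad x_{t+1}=x_t+v_{t+1}-\nu_tu_t,\qquad z_t=x_t+\frac t2v_t, \tag{2}
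$$

where $b_t=2-\frac{2\vartheta}{t+2}$. For $\vartheta=1$ this is Nesterov's method. For $\vartheta=0$ it reads

$$
x_{t+1}=y_{t+1}+\tfrac t{t+3}\big[(y_{t+1}-y_t)+(y_{t+1}-x_t)\big],
$$

which is OGM up to lower-order terms in the coefficients.

We measure speed by the energy $E_t=w_t^2\|v_t\|^2$, where $w_t=t(t+1)(t+2)$. By (2), we have $w_{t+1}v_{t+1}=w_t(v_t-b_tu_t)$. Hence $E_t$ stays constant while the gradient is zero.

## 3 Analysis in the noiseless case

### 3.1 General suboptimality bound

We begin with the upper bound, proved in Appendix A.1.

**Proposition 1.** *Let $\vartheta\in[0,1]$, $c\ge1$, $r_\epsilon=d_0$ and $\mathcal K=\mathbb B$. For all $T\ge1$, Algorithm 1 satisfies*

$$
f(x_T)-f(x_\star)\le\beta d_0^2\min\left\{\frac{512c^2}T,\ \frac{e^{O(c^2/\vartheta)}}{T^2}\right\}.
$$

The proof first shows that $F_T=O(cd_0\sqrt{G_T}/T^2)$, so acceleration follows whenever $G_T$ stays bounded. Once the step size is small, each doubling of $G_t$ lowers a potential of size $O(d_0^2)$ by $\Omega(\vartheta d_0^2/c^2)$. This permits only $O(c^2/\vartheta)$ doublings. At $\vartheta=0$ the argument places no limit on their number.

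### 3.2 Turning without slowing down

To see why $\vartheta=0$ is special, take $f=\frac12\mathrm{dist}(\cdot,P)^2$ for a halfspace $P$. Suppose $y_t$ lies on its boundary, $x_t$ lies outside it, and $\nu_t\eta_t=1$. Then $\nu_tu_t$ is the component of $v_t$ normal to the boundary.

For $\vartheta=1$ and large $t$, the update (2) essentially removes this component. For $\vartheta=0$ it reverses the component, so the iterate bounces elastically. Gradients therefore accumulate in $G_t$ at no cost in speed.

We need this effect for step sizes far below $1$. The next proposition obtains it by letting the iterate slide along a polygonal wall (see Appendix A.2 for the proof). For orthonormal vectors $a,e$, define the tangent and normal

$$
\boldsymbol\ell(\phi)=a\cos\phi+e\sin\phi,\qquad \mathbf n(\phi)=a\sin\phi-e\cos\phi.
$$

**Proposition 2.** *There is an absolute constant $K_0$ with the following property. Let $s\ge m^2$ with $s,m\in\mathbb N$, and suppose*

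$$
\eta\ge\eta_{s+1}\ge\dots\ge\eta_{s+m}\ge(1-1/m)\eta,\qquad K_0/m^2\le\eta\le1/K_0.
$$

*Let $H>0$ and $h_k=H\sin\frac{\pi k}{m+1/2}$. Suppose $g_s=0$ and $v_{s+1}=Va$ with $V\ge K_0m\eta H$.*

*Then there are angles $0\le\phi_1\le\dots\le\phi_m$ such that running (2) with $g_{s+k}=h_k\mathbf n(\phi_k)$ for $1\le k\le m$, and $g_{s+m+1}=0$, gives the following for $p_t=x_t-g_t$.*

1. *For $1\le k\le m$, the edge $p_{s+k}-p_{s+k-1}$ is a nonnegative multiple of $\boldsymbol\ell(\phi_k)$.*
2. *Each of $p_{s+m+1}-p_{s+m}$ and $v_{s+m+1}$ is a positive multiple of some $\boldsymbol\ell(\phi)$ with $\phi\in[\phi_m,\pi/2]$.*
3. *We have $\|v_{s+k}-Va\|\le V/10$ for $1\le k\le m+1$, and*

$$
|E_{s+m+1}-E_s|=O\left(w_s^2\,m(\eta H)^2\Big(\vartheta+\frac1{\eta m^2}\Big)\right).
$$

We call these $m+1$ iterations a *corner*. The first two properties say that the points $p_t$ lie on a convex polygon, with the gradients as outward normals. The third says that for $\vartheta=0$, a long corner costs very little energy relative to its total squared step length.

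### 3.3 Rate of convergence in the noiseless case

Chaining corners yields our main result, proved in Appendix A.3.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $\vartheta\in[0,1]$, $c\ge1$, $\beta,d_0>0$ and $T\ge c^2/\varepsilon_0$. There is a convex $\beta$-smooth function on some $\mathbb R^n$, with initial distance to optimality $d_0$, on which Algorithm 1 with $r_\epsilon=d_0$ and any $\mathcal K\supseteq\mathbb B$ satisfies*

$$
f(x)-f(x_\star)\ge\varepsilon_0\beta d_0^2\min\left\{\frac1{c^2T\log^2T},\ \frac{e^{\varepsilon_0c^2/\vartheta}}{T^2}\right\}
$$

*for every $x$ in the convex hull of $\{x_t,y_t,z_t:t\le T\}$. In particular, A-DoG has worst-case error $\Omega(\beta d_0^2/(T\log^2T))$.*

Let us outline the construction. We divide time into $J$ phases of doubling length and give each phase its own block of coordinates. In that block, the iterate gathers speed on a gentle ramp until the phase begins. It then takes many corners, each turning toward a new coordinate, which keeps the whole trajectory in convex position.

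Each phase roughly halves the step size shared by all blocks. One further coordinate has a constant small slope and consequently makes little progress. Its error is of order $2^J/T^2$. The energy budget allows $J$ of order $c^2/\vartheta$, and the time budget allows $2^J$ of order $T/(c^2\log^2T)$.

## 4 Analysis in the stochastic case

### 4.1 Changing the denominator

In the hard instance, the gradients are large but vary slowly, which suggests normalizing by their differences. The momentum of A-DoG suits this change.

To see this, write $s_t=z_t-z_{t+1}$. Under (2) with $\vartheta=0$, the iterate $x_t$ is a weighted average of the points $\hat z_k=z_k-\frac12s_{k-1}$. Expanding squares gives

$$
2\langle s_t,\hat z_t-x_\star\rangle=d_t^2-d_{t+1}^2+\tfrac12\|s_t\|^2-\tfrac12\|s_{t-1}\|^2+\tfrac12\|s_t-s_{t-1}\|^2. \tag{3}
$$

Only the last term fails to telescope, and it is a difference.

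**Assumption 2.** A query at $x$ returns $g$ with conditional mean $\nabla f(x)$ and $\|g-\nabla f(x)\|\le\mathfrak b$, for a known $\mathfrak b\ge0$. The function $f$ is $L$-Lipschitz. We allow one of $\beta,L$ to be infinite; if $\beta=\infty$, then $\nabla f$ denotes a subgradient.

> **Algorithm 2: O-DoG**
>
> **Input:** $r_\epsilon>0$, $\mathfrak b$ and $\delta$. Set $z_0=s_{-1}=g_{-1}=0$ and $c_\delta=1000\log(2/\delta)$.
>
> For $t=0,1,2,\ldots$:
>
> 1. Compute $\bar r_t,\alpha_t$ as in Algorithm 1. Set $\omega_t=\alpha_t\bar r_t$ and $\Omega_t=\sum_{k\le t}\omega_k$.
> 2. Set $\hat z_t=z_t-\frac12s_{t-1}$ and query $g_t$ at $x_t=\Omega_t^{-1}\sum_{k\le t}\omega_k\hat z_k$.
> 3. Set $\hat g_t=\alpha_tg_t-(\alpha_t-1)g_{t-1}$ and $S_t=\sum_{k\le t}\|\hat g_k\|^2+\max_{k\le t}\alpha_k^2\|g_k\|^2+(t+2)^2\mathfrak b^2$.
> 4. Set $\lambda_t=1+\log(S_t/S_0)$ and $\tilde\eta_t=1/(c_\delta\lambda_t^2\sqrt{S_t})$.
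> 5. Set $s_t=\tilde\eta_t\omega_tg_t$ and $z_{t+1}=z_t-s_t$.

When $\bar r_t$ is constant, O-DoG differs from unprojected A-DoG only in its step size. Let $V_T=\frac1{T+1}\sum_{t\le T}\|g_t-\nabla f(x_t)\|^2$ be the empirical variance. We prove the following guarantee in Appendix B.

**Theorem 2.** *Under Assumption 2, let $r_\epsilon\le d_0$ and $\delta\in(0,\frac12]$. With probability at least $1-\delta$, the following holds for all $T\ge1$ simultaneously. We have $\bar r_T\le3d_0$, and every $t^\ast\in\arg\max_{t\le T}\alpha_t$ satisfies*

$$
f(x_{t^\ast})-f(x_\star)=O\left(c_\delta^2\lambda_T^4\Lambda^3\left(\min\left\{\frac{\beta d_0^2}{T^2},\frac{Ld_0}{\sqrt T}\right\}+\frac{d_0\sqrt{V_T}}{\sqrt T}+\frac{\mathfrak bd_0}T\right)\right).
$$

*Here $\Lambda=1+\log_2(3d_0/r_\epsilon)$ and $\lambda_T=O\big(\log\big(2+T\min\{\beta d_0,L\}/\|\nabla f(0)\|\big)\big)$.*

### 4.2 Discussion: what does the lower bound rule out?

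1. **A better distance estimate does not help.** In Theorem 1, we have $\bar r_t=d_0$ throughout the run.

2. **Nesterov momentum is a fragile remedy.** The stability proofs in [5, 11] divide the step size by logarithmic factors. With gradient norms in the denominator, a constant divisor of order $\sqrt{\log T}$ already gives a $\widetilde\Theta(1/T)$ rate for every $\vartheta\in[0,1]$. We do not analyze time-varying divisors.

3. **The result concerns the worst case.** The hard instance is high-dimensional and depends on $T$, and $\varepsilon_0$ is small. It does not conflict with the experiments in [11].

We have not tested O-DoG empirically. Compared with Theorem 2 of [11], its guarantee has one more factor of $\Lambda$ and uses a uniform noise bound instead of a pointwise one.

## A Proofs for Section 3 (the noiseless setting)

Algorithm 1 is invariant to rescaling $f$. It is also equivariant to rescaling $x$, $r_\epsilon$ and $\mathcal K$ together. We may therefore normalize $\beta$ and $d_0$ freely.

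### A.1 Proof of Proposition 1

Take $\beta=d_0=1$. Then $\bar r_t=1$, $d_t\le2$, $\alpha_t=t+1$ and $A_t=\alpha_t\alpha_{t+1}/2$. Set $A_{-1}=0$ and $\gamma_t=\alpha_t\|g_t\|$.

Bound $\alpha_tF_t$ by convexity and $A_{t-1}(F_t-F_{t-1})$ by (1). Then use

$$
A_tx_t=A_{t-1}(x_{t-1}-\nu_{t-1}u_{t-1})+\alpha_tz_t
$$

and nonexpansiveness of the projection. This gives

$$
A_tF_t-A_{t-1}F_{t-1}\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_t\gamma_t^2}2-A_{t-1}\nu_{t-1}\eta_{t-1}\langle g_t,g_{t-1}\rangle-\frac{A_{t-1}}2\|g_t-g_{t-1}\|^2. \tag{4}
$$

**The first bound.** Sum (4) up to time $t$. Since $\eta_k$ is nonincreasing, the first terms contribute at most $2/\eta_t=2c\sqrt{G_t}$. Since $\sum_{k\le t}\gamma_k^2/\sqrt{G_k}\le2\sqrt{G_t}$, the second terms contribute at most $\sqrt{G_t}$.

The third term at time $k$ is at most $\gamma_k\gamma_{k-1}/\sqrt{G_{k-1}}$. If $G_k\le4G_{k-1}$, this is at most $\gamma_k^2/\sqrt{G_k}+\gamma_{k-1}^2/(2\sqrt{G_{k-1}})$. Otherwise it is at most $\sqrt{G_k}\le2(\sqrt{G_k}-\sqrt{G_{k-1}})$. The third terms thus contribute at most $5\sqrt{G_t}$, and we obtain

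$$
A_tF_t\le8c\sqrt{G_t},\qquad \gamma_t^2\le2\alpha_t^2F_t\le32c\sqrt{G_t}. \tag{5}
$$

Summing the second inequality gives $\sqrt{G_T}\le32c(T+1)$. The first then gives $F_T\le512c^2/T$.

**The second bound.** Let $\vartheta>0$ and $B=2000c/\vartheta$. By (5), it suffices to show that $\sqrt{G_T}\le4Be^{84c^2/\vartheta}$. We may assume there is a first time $s\le T$ with $\sqrt{G_s}>B$.

For $t\ge s$, (5) gives $\gamma_t^2/G_t\le\vartheta/60$. Hence $s\ge1$, $\sqrt{G_s}\le2B$, and $\eta_t\ge(1-\vartheta/60)\eta_{t-1}$. For $t>s$ we have $\nu_{t-1}\in[1+\vartheta/3,2]$, and therefore

$$
\nu_{t-1}\eta_{t-1}\le1,\qquad \nu_{t-1}\eta_t\ge(1+\vartheta/4)\eta_{t-1}.
$$

Multiply (4) by $2\eta_t$ and substitute $-2\langle g_t,g_{t-1}\rangle=\|g_t-g_{t-1}\|^2-\|g_t\|^2-\|g_{t-1}\|^2$. For $t>s$, we get

$$
2\eta_tA_tF_t-2\eta_{t-1}A_{t-1}F_{t-1}\le d_t^2-d_{t+1}^2+\alpha_t^2\|u_t\|^2-\left(1+\tfrac\vartheta4\right)A_{t-1}\big(\|u_t\|^2+\|u_{t-1}\|^2\big).
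$$

Now sum over $s<t\le T$, using $A_{t-1}+A_t=\alpha_t^2$ and $\alpha_t^2\|u_t\|^2=\gamma_t^2/(c^2G_t)\le1$:

$$
\frac\vartheta{4c^2}\sum_{s<t<T}\frac{\gamma_t^2}{G_t}\le2\eta_sA_sF_s+4+1\le21.
$$

The claim follows because $\log(G_t/G_{t-1})\le2\gamma_t^2/G_t\le1/30$ for $t\ge s$. ∎

### A.2 Proof of Proposition 2

We abbreviate the time subscript $s+k$ by $k$. Write $\mathbf n_k=\mathbf n(\phi_k)$, $\boldsymbol\ell_k=\boldsymbol\ell(\phi_k)$, $U_k=\eta_kh_k$ and $U=\eta H$, with $U_0=0$. Constants in $O(\cdot)$ do not depend on $K_0$, which we take sufficiently large.

**Preliminary estimates.** The hypotheses imply

$$
m\ge K_0,\qquad H/m^2\le U,\qquad H/m\le V/K_0^2.
$$

The formula for $h_k$ gives $h_0=0$, $h_{m+1}=-h_m$, and

$$
2h_k-h_{k-1}=h_{k+1}+O(h_k/m^2)\qquad(1\le k\le m).
$$

Since $\sin(x)/x$ decreases on $(0,\pi]$, we also have $h_{k-1}\le\frac53h_k$ for $1\le k<m$ and $h_{m-1}\le3h_m$.

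For any choice of angles, (2) gives

$$
\|v_k-Va\|\le3mV/s+2mU\le V/10\qquad(1\le k\le m+1).
$$

Consequently, $\langle\boldsymbol\ell(\phi),v_k\rangle\ge V/3$ for all $\phi\in[0,1.1]$.

**Choosing the angles.** Take $\phi_1=\arcsin(h_1/V)\le0.1$. Then $p_1-p_0=Va-h_1\mathbf n_1=V\cos\phi_1\,\boldsymbol\ell_1$, as required.

We choose the increments $\theta_k=\phi_k-\phi_{k-1}\in[0,1/m]$ for $k\ge2$ inductively, so that all angles stay below $1.1$. Set $\theta_1=0$. Suppose property 1 holds at index $k$. Then $\langle\mathbf n_k,p_k-p_{k-1}\rangle=0$, and (2) gives

$$
\langle\mathbf n_k,v_k\rangle=h_k-(h_{k-1}-\nu_{k-1}U_{k-1})\cos\theta_k. \tag{6}
$$

Decompose $x_{k+1}-p_k=q_k\mathbf n_k+\sigma_k\boldsymbol\ell_k$. By (2), we have $\sigma_k=\langle\boldsymbol\ell_k,v_{k+1}\rangle\ge V/3$ and

$$
q_k=h_k+\frac{s+k}{s+k+3}\big(\langle\mathbf n_k,v_k\rangle-b_kU_k\big)-\nu_kU_k.
$$

Up to errors $O(m^{-2})$, the fraction and $\cos\theta_k$ equal $1$, while $b_k=2$ and $\nu_{k-1}=\nu_k=1+\vartheta$. Also, $U_k=\eta h_k(1+O(1/m))$. Substituting (6) and using $m^{-2}\le\eta/K_0$, we find

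$$
q_k=h_{k+1}-\eta\big[(3+\vartheta)h_k-(1+\vartheta)h_{k-1}\big]+O(\eta h_k/K_0). \tag{7}
$$

For $k<m$, the bracket lies in $[\frac23h_k,4h_k]$, so $h_{k+1}-5U\le q_k\le h_{k+1}$. Consider

$$
\psi(\theta)=\langle\mathbf n(\phi_k+\theta),x_{k+1}-p_k\rangle=q_k\cos\theta+\sigma_k\sin\theta.
$$

We have $\psi(0)\le h_{k+1}$ and

$$
\psi(1/m)\ge q_k-\frac H{2m^2}+\frac V{6m}\ge h_{k+1}-6U+\frac{K_0U}6\ge h_{k+1}.
$$

Choose $\theta_{k+1}\in[0,1/m]$ with $\psi(\theta_{k+1})=h_{k+1}$. Then $p_{k+1}-p_k$ is orthogonal to $\mathbf n_{k+1}$. Its component along $\boldsymbol\ell_{k+1}$ is

$$
\sigma_k\cos\theta_{k+1}-q_k\sin\theta_{k+1}\ge V/6-H/m\ge0.
$$

This proves property 1.

**Leaving the wall.** At $k=m$, (7) gives $q_m=-h_m+O(\eta h_m)\in[-2h_m,0]$. The vectors $p_{m+1}-p_m$ and $v_{m+1}$ both have component $\sigma_m\ge V/3$ along $\boldsymbol\ell_m$. Their components along $\mathbf n_m$ are $q_m$ and $q_m-h_m+\nu_mU_m$, respectively, and both lie in $[-3h_m,0]$.

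Since $h_m=O(V/K_0^2)$, both vectors have angles in $[\phi_m,1.2]$. This proves property 2.

**Bounding the change in energy.** We have $E_1=E_0$, and for $1\le k\le m$,

$$
E_{k+1}-E_k=-2w_k^2b_kU_k\big(\langle\mathbf n_k,v_k\rangle-\tfrac12b_kU_k\big).
$$

By (6), the last factor equals

$$
(h_k-h_{k-1})-(U_k-U_{k-1})+O(H/m^2+\vartheta U).
$$

Since $|h_k-h_{k-1}|=O(H/m)$, we have $\sum_kh_k|h_k-h_{k-1}|=O(H^2)$ and

$$
\sum_{k=1}^mh_k(h_k-h_{k-1})=\tfrac12h_m^2+\tfrac12\sum_{k=1}^m(h_k-h_{k-1})^2=O(H^2/m).
$$

The same two estimates hold with $(U_k,U)$ in place of $(h_k,H)$. Each of $w_k^2$, $b_k$ and $\eta_k$ varies by a factor $1+O(1/m)$ over the corner. Therefore, in the original time indices,

$$
|E_{s+m+1}-E_s|=O\big(w_s^2(\eta H^2/m+\vartheta mU^2)\big).
$$

This completes the proof of property 3. ∎

### A.3 Proof of Theorem 1

We build an instance with $d_0=r_\epsilon=1$ and $\beta=4K$. Here $K$ is a large absolute constant, and $\varepsilon$ is a small absolute constant chosen after $K$. Constants hidden by $O(\cdot)$ and $\asymp$ depend on neither.

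**Parameters.** For an integer $J\ge0$, let $\bar J=J+1$ and define

$$
t_0=\left\lceil\frac{c^2\bar J^2}{\varepsilon^6}\right\rceil,\qquad t_j=2^jt_0,\qquad \rho=\frac\varepsilon{\sqrt{\bar J}}.
$$

Choose the largest $J$ with $\vartheta J\le\varepsilon^3c^2$ and $t_J\le T$. It exists when $T\ge2c^2/\varepsilon^6$. By maximality and $J\le\log_2T$,

$$
2^J=\Omega\left(\min\left\{2^{\varepsilon^3c^2/\vartheta},\ \frac{\varepsilon^6T}{c^2\log^2T}\right\}\right). \tag{8}
$$

For $0\le j<J$, set

$$
m_j=\left\lceil\sqrt{2^j\bar J/\varepsilon^3}\right\rceil,\qquad H_j=\frac{K2^j}{ct_j^{3/2}},\qquad \mu_j=\frac{\rho K}{t_0t_j}.
$$

Also set $\mu_\star=\varepsilon K2^J/T^2$. Note that $m_j^2/t_j\le4\varepsilon^3/\bar J$.

**Prescribing the gradient norms.** The space is an orthogonal sum of the following blocks.

- The *starter* is one coordinate. Its gradient is $-K/c$ at time $0$, then $3K/(8c)$ at time $1$, and zero afterwards.
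- The *slow coordinate* has gradient $-\mu_\star$ at all times $t\le T$.
- *Block $j$*, for $0\le j<J$, has a constant gradient of norm $\mu_j$ for $t<t_j$, which we call its ramp. Starting at $t_j$, it takes $N_j=\lfloor t_j/(m_j+1)\rfloor$ consecutive corners with parameters $m_j,H_j$. Its gradient is zero afterwards.

These norms determine $G_t=\sum_{k\le t}(k+1)^2\|g_k\|^2$ and $\eta_t=1/(c\sqrt{G_t})$ before any angles are chosen. With these step sizes fixed, (2) acts on each block separately. We first construct the trajectory of (2), and then a function with the prescribed gradients along it.

**The step sizes.** The starter contributes $\Theta(K^2)$ to $c^2G_t$. Before time $t_0$, the other gradients have total norm $O(K/t_0^2)$. They contribute $O(K^2)$ because $t_0\ge c^2$.

During $[t_j,t_{j+1})$, the remaining ramps and the slow coordinate have total gradient norm $O(K/(t_0t_j))=O(H_j)$. Each iteration of this phase therefore adds $O(K^24^j/t_j)$ to $c^2G_t$. The corners of the phase add $\Theta(c^2t_j^3H_j^2)=\Theta(K^24^j)$ in total.

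After time $t_J$, the slow coordinate adds $O(c^2T^3\mu_\star^2)=O(K^24^J)$. Hence

$$
\frac1{\eta_t}\asymp
\begin{cases}
K,&t\le t_0,\\
K2^j,&t_j\le t\le t_{j+1},\ j<J,\\
K2^J,&t_J\le t\le T.
\end{cases} \tag{9}
$$

Over one corner of phase $j$, the relative decrease of $\eta_t$ is $O(m_j/t_j)$. For small $\varepsilon$, this is at most $1/m_j$.

**The trajectory in block $j$.** In this step and the next, all vectors are components in block $j$. Give the block an orthonormal basis $a_1,e_1,\ldots,e_{N_j}$, and let the ramp gradient be $-\mu_ja_1$.

For $t\le t_j$, (2) gives $w_tv_t=\mu_j\sum_{k<t}w_kb_k\eta_k\,a_1$, so $x_t$ moves monotonically along $a_1$. By (9),

$$
\|v_{t_j}\|\asymp\rho/t_j,\qquad \|x_t\|\le\|z_t\|=\mu_j\sum_{k<t}(k+1)\eta_k=O(\rho)\quad(t\le t_j).
$$

For corner $i$, apply Proposition 2 with $e=e_i$ and with $a=a_i$, the current direction of the velocity. Let $\eta$ be the step size at the start of the corner, and let $a_{i+1}$ be the exit direction.

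We check the hypotheses by induction, maintaining that the energy between corners is within a factor $2$ of $E_{t_j}$. This invariant gives $V\asymp\rho/t_j$. Together with (9), it yields

$$
\eta=O(1/K),\qquad \frac1{\eta m_j^2}=O(K\varepsilon^3/\bar J),\qquad \eta H_j\asymp\frac1{ct_j^{3/2}},\qquad \frac{m_j\eta H_j}V=O(\sqrt\varepsilon).
$$

All hypotheses thus hold for large $K$ and small $\varepsilon$. By property 3, the total change in energy over at most $N_j$ corners is

$$
O\left(\frac{w_{t_j}^2}{c^2t_j^2}\Big(\vartheta+\frac{K\varepsilon^3}{\bar J}\Big)\right)=O(K\varepsilon)\,E_{t_j}.
$$

Here we used $\vartheta\bar J\le2\varepsilon^3c^2$ and $E_{t_j}\asymp w_{t_j}^2\varepsilon^2/(\bar Jt_j^2)$. For small $\varepsilon$, this closes the induction.

Throughout the phase, both $\|v_t\|$ and $\|x_{t+1}-x_t\|$ are $O(\rho/t_j)$. Since $z_t=x_t+tv_t/2$, we get $\|z_t\|=O(\rho)$. After the phase, $z_t$ is constant.

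**Realizing the gradients in block $j$.** Let $p_t=x_t-g_t$ during the corners and $p_t=x_t$ at all other times. Fix a time $t$ in corner $i$ with $g_t\ne0$, and write

$$
\mathbf n=g_t/\|g_t\|=a_i\sin\phi-e_i\cos\phi.
$$

We claim that every edge $p_{k+1}-p_k$ with $k<t$ has nonnegative inner product with $\mathbf n$, and every edge with $k\ge t$ has nonpositive inner product with it. There are three cases.

- For edges within corner $i$, the claim follows from properties 1 and 2, since $\langle\mathbf n(\phi),\boldsymbol\ell(\phi')\rangle=\sin(\phi-\phi')$.
- Edges before corner $i$ are orthogonal to $e_i$. They have nonnegative coordinates in our basis, and so does $a_i$. Their inner product with $\mathbf n$ is therefore nonnegative.
- Each edge after corner $i$ is a nonnegative multiple of $a_{i+1}$ plus a combination of $e_{i+1},e_{i+2},\ldots$. These basis vectors are orthogonal to $\mathbf n$, and $\langle\mathbf n,a_{i+1}\rangle\le0$ by property 2.

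Summing edges shows that $\langle x_t-p_t,p_k-p_t\rangle\le0$ for all $k,t\le T$. Hence $p_t$ is the projection of $x_t$ onto $P_j=\mathrm{conv}\{p_k:k\le T\}$.

Let $\mathrm{hub}_\mu(r)=\int_0^r\min\{[q]_+,\mu\}\,dq$, which is convex and $1$-smooth. Define

$$
f_j(x)=\tfrac12\mathrm{dist}(x,P_j)^2+\mathrm{hub}_{\mu_j}\big(\langle a_1,x_{t_j}-x\rangle\big).
$$

This function is convex and $2$-smooth. Its first term has gradient $x_t-p_t$ at $x_t$.

For $t<t_j$, the argument of the second term at $x_t$ is at least $\|v_{t_j}\|$. This exceeds $\mu_j=(K/t_0)\rho/t_j$, so the second term has gradient $-\mu_ja_1$. For $t\ge t_j$, the argument is nonpositive, because all edges and corner gradients have nonnegative inner product with $a_1$. The second term then has zero gradient.

Thus $f_j$ has the prescribed gradients. It attains its minimum $0$ at $x_{t_j}$, which has norm $O(\rho)$.

**The starter.** At times $0$ and $1$, the other blocks have total gradient norm $O(\varepsilon K/c)$. In the starter coordinate, direct computation gives the following, up to errors $O(\varepsilon/c)$:

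$$
x_1=y_1=z_1=1/c,\qquad z_2=0.4/c,\qquad y_2\in[0.6/c,\,0.7/c].
$$

For $t\ge2$, we have $z_t=z_2$ and $x_t\in[z_2,y_2]\subset[0.3/c,\,0.8/c]$. The prescribed gradients are therefore those of

$$
f_{\mathrm{start}}(x)=\frac K{0.6}[0.3/c-x]_+^2+\frac{K'}2[x-0.8/c]_+^2,\qquad K'=\frac{3K}{8(cx_1-0.8)}.
$$

This function is convex and $4K$-smooth, and it attains its minimum $0$ at $0.3/c$.

**The slow coordinate.** In the blocks considered so far, the distance $d'$ from the origin to the set of minimizers is at most $0.3+O(\sqrt J\rho)\le0.4$. Let $r_\star=\sqrt{1-d'^2}\ge0.9$ and define

$$
f_{\mathrm{slow}}(x)=\mathrm{hub}_{\mu_\star}(r_\star-x).
$$

By (9), this coordinate satisfies

$$
0\le y_t\le x_t\le z_t\le\mu_\star\sum_{k<T}(k+1)\eta_k=O\left(\frac{\mu_\star T^2}{K2^J}\right)=O(\varepsilon)\qquad(t\le T).
$$

Its gradient at $x_t$ is thus $-\mu_\star$, as prescribed.

**Conclusion.** Let $f$ be the sum of the block functions. It is convex and $4K$-smooth, its minimum is $0$, and $d_0=1$.

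The full trajectory has $\|z_1\|=1/c\le1$ and $\|z_t\|\le0.4+O(\varepsilon)\le1$ for $2\le t\le T$. By induction, Algorithm 1 on $f$ keeps $\bar r_t=1$, never uses the projection, and follows this trajectory.

Every point $x$ in the convex hull of the iterates has slow coordinate at most $0.4$. Therefore

$$
f(x)\ge\mathrm{hub}_{\mu_\star}(1/2)\ge\frac{\mu_\star}4=\frac\varepsilon{16}\,\beta d_0^2\,\frac{2^J}{T^2}.
$$

Substituting (8) completes the proof. ∎

## B Proof for Section 4 (the stochastic setting)

### B.1 Proof of Theorem 2

Write $\nabla_t=\nabla f(x_t)$, $\xi_t=g_t-\nabla_t$, $\iota=\log(2/\delta)\ge1$ and $\Omega_{-1}=0$.

**Step size estimates.** The sequence $\tilde\eta_t$ is nonincreasing, and $\|s_t\|\le\bar r_t/(c_\delta\lambda_t^2)$. For $t\ge1$, let $\Delta_t=\min\{1,\lambda_t-\lambda_{t-1}\}$. Since $\|\hat g_t\|^2\le S_t-S_{t-1}$ and $\lambda_t-\lambda_{t-1}=\log(S_t/S_{t-1})$, we have

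$$
\frac{\|\hat g_t\|^2}{S_t}\le\Delta_t,\qquad \min\left\{1,\frac{\|\hat g_t\|^2}{S_{t-1}}\right\}\le2\Delta_t,\qquad 1-\frac{\tilde\eta_t}{\tilde\eta_{t-1}}\le3\Delta_t,\qquad \sum_{t\ge1}\frac{\Delta_t}{\lambda_{t-1}^2}\le2. \tag{10}
$$

The last bound follows by summing $\Delta_t/\lambda_{t-1}^2\le2(1/\lambda_{t-1}-1/\lambda_t)$.

Because $\omega_{t-1}=(\alpha_t-1)\bar r_t$, we have

$$
s_t-s_{t-1}=\tilde\eta_t\bar r_t\hat g_t-(1-\tilde\eta_t/\tilde\eta_{t-1})s_{t-1}.
$$

By (10), its squared norm is at most $8\bar r_t^2\Delta_t/(c_\delta^2\lambda_{t-1}^2)$. Hence

$$
\tfrac12\|s_t\|^2+\tfrac12\sum_{k\le t}\|s_k-s_{k-1}\|^2\le9\bar r_t^2/c_\delta^2. \tag{11}
$$

**Concentration.** Let $R_k=2\bar r_k+d_0$ and $e_k=(\hat z_k-x_\star)/R_k$, so that $\|e_k\|\le1$. Define

$$
Z_k=\tilde\eta_k\alpha_k\langle\xi_k,e_k\rangle\quad(k\ge0),\qquad X_k=\tilde\eta_{k-1}\alpha_k\langle\xi_k,e_k\rangle\quad(k\ge1).
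$$

The $X_k$ are martingale differences. Since $\alpha_k\mathfrak b\le\sqrt{S_{k-1}}$, they satisfy $|X_k|\le B_k:=1/(c_\delta\lambda_{k-1}^2)$. By (10),

$$
|Z_0|+\sum_{k\ge1}|X_k-Z_k|\le7/c_\delta.
$$

The variable $X_k-\tilde\eta_{k-1}\langle\hat g_k,e_k\rangle$ is determined before $g_k$ is drawn. Let $\hat X_k$ be its projection onto $[-B_k,B_k]$. Then

$$
|X_k-\hat X_k|\le B_k\min\big\{2,\ \|\hat g_k\|/\sqrt{S_{k-1}}\big\},
$$

and (10) gives $\sum_k(X_k-\hat X_k)^2\le16/c_\delta^2$.

We now use the empirical Bernstein argument of [4]. For $\zeta=\pm c_\delta/4$, put $Y_k=\zeta(X_k-\hat X_k)\in[-\frac12,\frac12]$. Since $e^{y-y^2}\le1+y$ on this interval,

$$
\mathbb E\big[e^{\zeta X_k-Y_k^2}\mid g_0,\ldots,g_{k-1}\big]\le e^{\zeta\hat X_k}(1-\zeta\hat X_k)\le1.
$$

Also, $\sum_kY_k^2\le1$. Ville's inequality therefore shows that, with probability at least $1-\delta$, we have $|\sum_{k=1}^tX_k|\le4(\iota+1)/c_\delta$ for all $t$. We work on this event from now on.

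It follows that $|\sum_{k\le t}Z_k|\le15\iota/c_\delta=0.015$ for all $t$. The weights $\bar r_kR_k$ are nondecreasing, so summation by parts gives

$$
2\Big|\sum_{k\le t}\tilde\eta_k\omega_k\langle\xi_k,\hat z_k-x_\star\rangle\Big|=2\Big|\sum_{k\le t}\bar r_kR_kZ_k\Big|\le0.06\,\bar r_t(2\bar r_t+d_0). \tag{12}
$$

**Iterate stability.** Let $D_k=\Omega_{k-1}\|\nabla_k-\nabla_{k-1}\|^2/(2\beta)$, with $D_0=0$. By (1) and $\Omega_kx_k=\Omega_{k-1}x_{k-1}+\omega_k\hat z_k$,

$$
\Omega_kF_k-\Omega_{k-1}F_{k-1}+D_k\le\omega_k\langle\nabla_k,\hat z_k-x_\star\rangle.
$$

Multiply by $2\tilde\eta_k$ and sum, using that $\tilde\eta_k$ is nonincreasing. Then (3), (11) and (12) yield

$$
2\tilde\eta_t\Big(\Omega_tF_t+\sum_{k\le t}D_k\Big)+d_{t+1}^2\le d_0^2+\tfrac18\bar r_t(\bar r_t+d_0). \tag{13}
$$

If $\bar r_t\le3d_0$, then (13) gives $d_{t+1}\le2d_0$, and so $\bar r_{t+1}\le3d_0$. By induction, $\bar r_t\le3d_0$ for all $t$.

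All queries therefore lie within $7d_0$ of $x_\star$, which gives

$$
S_T=O\big(T^3(\min\{\beta d_0,L\}+\mathfrak b)^2\big).
$$

Together with $S_0\ge\|\nabla_0\|^2+2\mathfrak b^2$, this proves the stated bound on $\lambda_T$.

**Suboptimality.** Let $W=2d_0/\tilde\eta_T=2c_\delta\lambda_T^2d_0\sqrt{S_T}$. Since $d_0^2-d_{t+1}^2\le2d_0\|z_{t+1}\|\le3\bar r_td_0$, (13) implies

$$
\Omega_tF_t+\sum_{k\le t}D_k\le\bar r_tW\qquad(t\le T).
$$

Summing $\omega_k^2-\omega_{k-1}^2\le2\bar r_k\omega_k$ gives $\Omega_t\ge\frac12\bar r_t\alpha_t^2$ and $\Omega_{t-1}\ge\frac12\bar r_t(\alpha_t-1)^2$. Hence

$$
\alpha_t^2F_t\le2W,\qquad \sum_{k=1}^t\bar r_k(\alpha_k-1)^2\|\nabla_k-\nabla_{k-1}\|^2\le4\beta\bar r_tW. \tag{14}
$$

Partition $\{0,\ldots,T\}$ into at most $\Lambda$ intervals on each of which $\bar r_t$ varies by a factor of at most $2$. The $i$th index of an interval has $\alpha_t\ge i/2$. It follows that

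$$
\alpha_{t^\ast}\ge\frac T{2\Lambda},\qquad \sum_{t\le T}\alpha_t^{-2}\le7\Lambda.
$$

Suppose $\beta<\infty$. Applying the second bound in (14) at the end of each interval gives

$$
\sum_{k=1}^T(\alpha_k-1)^2\|\nabla_k-\nabla_{k-1}\|^2\le8\Lambda\beta W.
$$

The first bound in (14) gives $\alpha_k^2\|\nabla_k\|^2\le4\beta W$. Since

$$
\hat g_k=(\alpha_k-1)(\nabla_k-\nabla_{k-1})+\nabla_k+\alpha_k\xi_k-(\alpha_k-1)\xi_{k-1},
$$

we conclude that $S_T=O(\Lambda\beta W+T^3V_T+T^2\mathfrak b^2)$. Substituting the definition of $W$ and solving for $\sqrt{S_T}$ gives

$$
\sqrt{S_T}=O\big(c_\delta\lambda_T^2\Lambda\beta d_0+T^{3/2}\sqrt{V_T}+T\mathfrak b\big).
$$

If $L<\infty$, the definition of $S_T$ directly gives $\sqrt{S_T}=O\big(T^{3/2}(L+\sqrt{V_T})+T\mathfrak b\big)$.

Finally, (14) gives

$$
F_{t^\ast}\le\frac{8\Lambda^2W}{T^2}=\frac{16c_\delta\lambda_T^2\Lambda^2d_0\sqrt{S_T}}{T^2}.
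$$

Substituting the smaller of the two bounds on $\sqrt{S_T}$ proves the theorem. ∎
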